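# Geometric Variance Reduction with Nonlinear Approximation. A Characterization, with Application to Gradient Estimation and Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear function approximation, sequential control variates reduce the variance of Monte Carlo estimates geometrically, down to a threshold set by the approximation error. We determine exactly which approximation classes, linear or not, have this property. The setting is a discounted Markov chain with independent trajectories and exact one-step expectations, and the guarantee must hold uniformly in the initial approximation.

Two conditions are necessary and sufficient. Under the occupation measure of the chain, the class must have finite doubling dimension in $L^2$, and the $L^1$ and $L^2$ norms must be equivalent on its differences. If either fails, then in ordinary Monte Carlo integration no unbiased estimator gains even a constant factor in the same uniform sense.

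Both conditions hold for every class that depends analytically on a compact set of parameters and has a square integrable envelope. This includes neural networks with analytic activations, bounded weights and bounded inputs. For these classes, least squares reaches the smallest variance available in the class, up to a factor $1+\varepsilon$ and a geometric term. A single ReLU unit can fail.

We also treat gradient estimation for bounded analytic classes, and give a characterization in the supremum norm for optimal control. All results count samples rather than computation, and the constants for analytic classes are not explicit.

## Introduction

Let $P$ be a transition kernel on a measurable space $\mathcal X$, let $\mu$ be an initial distribution, and let $\gamma\in[0,1)$ be a discount factor. We call this triple a *chain* and put $H=1/(1-\gamma)$. A trajectory $X=(x_0,\dots,x_{\tau-1})$ starts from $\mu$, follows $P$, and stops at an independent time with $\mathbb P(\tau>t)=\gamma^t$. For a reward $r$, set

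$$\Psi(r,X)=\sum_{t<\tau}r(x_t).$$

The quantity to estimate is $\mathbb E\Psi(r,X)=\mu(V)$, where the **value function** $V$ solves $\mathcal LV=r$ with $\mathcal L=I-\gamma P$. The case $\gamma=0$ is ordinary Monte Carlo integration.

The **occupation measure** of the chain is $\pi=(1-\gamma)\sum_t\gamma^t\mu P^t$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\pi)$ and $L^1(\pi)$, and take all functions in $L^2(\pi)$.

Any approximation $W$ of $V$ gives a control variate, since

$$\mu(V)=\mu(W)+\mathbb E\,\Psi(r-\mathcal LW,X).\tag{1}$$

We assume that $\mu(W)$ and the one-step expectations $PW(x)$ can be evaluated. One sample of (1) has variance $\mathcal V(V-W)$, where $\mathcal V(h):=\operatorname{Var}\Psi(\mathcal Lh,X)$. Lemma 1 below shows that

$$\|h\|^2\le\mathbb E\,\Psi(\mathcal Lh,X)^2\le H\|h\|^2.\tag{2}$$

Making the Monte Carlo correction small is thus equivalent to approximating $V$ in $L^2(\pi)$.

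Learning the approximation from the simulation itself can give a variance of order $\rho^N$ after $N$ trajectories, with $\rho<1$. Such results were obtained for linear systems (Halton, 1994), importance sampling (Kollman et al., 1999) and control variates (Henderson and Simon, 2004; Gobet and Maire, 2005). Munos (2005) proved geometric decrease up to a threshold, for value functions and their gradients. These works use linear approximation. For nonlinear control variates, Kim and Henderson (2007) prove limit theorems, and Belomestny et al. (2022) bound the excess variance by a negative power of $N$.

We ask which property of the approximation class is responsible for the geometric rate. Theorem 1 gives the answer, which depends on the chain only through $\pi$. The sufficiency proof combines tests on nets (Le Cam, 1973; Birgé, 1983) with the small-ball method (Mendelson, 2015; Lugosi and Mendelson, 2020). The necessity proof is related to the study of instance optimal decoders (Bourrier et al., 2014). To cover all unbiased estimators, we use a form of the projection of Hájek (1968) to extract a learned control variate from any of them.

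Theorem 2 treats analytic classes, with no identifiability or rank assumption. Bounds for nonlinear least squares usually assume some control of the normalized differences of the class (Eigel et al., 2022). Analyticity supplies this control through the finite generation of ideals, an idea used by Françoise and Yomdin (1997) and close to the factorizations of Watanabe (2009). Theorems 3 and 4 concern gradients and optimal control.

## Value function estimation

### Approximation class $\mathcal F$

Let $\mathcal F\subset L^2(\pi)$ be any nonempty set, and let $d(V)=\inf_{f\in\mathcal F}\|V-f\|$.

A *scheme* receives an initial approximation $W_0$, a radius $R>0$, and $N$ independent trajectories with their rewards. It returns a function $W_N$, not necessarily in $\mathcal F$. It may be randomized and may depend on the chain and on $\mathcal F$ in any way, but it sees $r$ only at the visited states.

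The scheme is **geometric** if there are $C<\infty$ and $\rho<1$ such that

$$\mathbb E\|W_N-V\|^2\le C\big(\rho^NR^2+d(V)^2\big)\tag{3}$$

for all $N$, $W_0$, $R$ and all $V$ with $\|V-W_0\|\le R$. Averaging (1) over $N$ further trajectories then gives an unbiased estimate whose variance is at most $H/N$ times the right side of (3).

This definition retains two features of the recursion of Munos (2005): the error contracts from any starting point, and the threshold is proportional to the approximation error.

We introduce two conditions on $(\pi,\mathcal F)$.

- **(D) Doubling.** For some $D<\infty$, every ball of $\mathcal F$ is covered by $2^D$ balls of $\mathcal F$ of half its radius.
- **(S) Spread.** For some $\beta\in(0,1]$, we have $\|f-f'\|_1\ge\beta\|f-f'\|$ for all $f,f'\in\mathcal F$.

Condition (D) limits the number of candidates at each scale. Condition (S) prevents two candidates from differing mainly on rarely visited states. Iterating (D) gives the following bound.

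> For $a\ge1$, a subset of $\mathcal F$ of diameter at most $as$, whose points are more than $s$ apart, has at most $(4a)^D$ elements. (4)

### The algorithm

Assume (D) and (S). With a small absolute constant $c_0$, put

$$q=\frac{c_0\beta^2}{H\log^2(2H/\beta)},\qquad \kappa=\frac q{16},\qquad s_n=2^{-n}R.$$

Fix a maximal subset $\mathcal N_n$ of $\mathcal F$ whose points are more than $\kappa s_n/2$ apart. The same $N$ trajectories are used at each stage $n=1,\dots,N$.

- The candidates are the elements of $\mathcal N_n$ within distance $4s_n$ of $W_{n-1}$.
- A function $f$ *passes* if $|\Psi(r-\mathcal Lf,X)|>\beta s_n/8$ on fewer than $qN/2$ of the trajectories.
- $W_n$ is a candidate that passes. If there is none, $W_n=W_{n-1}$.

### Properties of the estimates

**Theorem 1.** *Let $\pi$ be a probability measure and let $\mathcal F\subset L^2(\pi)$ be nonempty. The following statements are equivalent.*

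1. *Conditions (D) and (S) hold.*
2. *Every chain with occupation measure $\pi$ has a geometric scheme.*
3. *Some chain with occupation measure $\pi$ has a geometric scheme.*
4. *In ordinary Monte Carlo integration ($\gamma=0$, $\mu=\pi$), there are $N\ge1$, $\lambda\in(0,1)$ and $C<\infty$ with the following property. For every $(W_0,R)$, some estimator $T$ of $\pi(V)$ from $N$ samples is unbiased and satisfies*
$$N\operatorname{Var}T\le\lambda R^2+C\,d(V)^2$$
*for all $V$ with $\|V-W_0\|\le R$.*

*Under (D) and (S), the algorithm above satisfies, with an absolute constant $c$,*

$$\mathbb E\|W_N-V\|^2\le c\,(c/q)^De^{-qN/24}R^2+c\,q^{-2}d(V)^2.\tag{5}$$

Using $W_0$ as a fixed control variate already gives $N\operatorname{Var}T\le R^2$. Statement 4 asks for any constant improvement on this, by any unbiased method. So, in this uniform sense, a class allows either geometric variance reduction or none.

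**Remark 1.** The equivalence with unbiased estimation does not hold chain by chain. Suppose that $\mu$ is symmetric, $\gamma>0$, and the chain moves from $x$ to $-x$. Then $\frac H{2\gamma}(r(x_0)+r(x_1))1_{\tau>1}$ is unbiased and vanishes for every odd $V$. This is an antithetic variate, and it learns no approximation.

### Examples

**Sparse expansions.** Let $\pi$ be uniform on $\{-1,1\}^n$, and let $\mathcal F$ consist of the polynomials of degree at most $k$ with at most $m$ terms. Then (S) holds with $\beta=e^{-k}$ (O'Donnell, 2014, Chapter 9). The class is a union of at most $(n+1)^{km}$ spaces of dimension at most $m$, so $D=O(mk\log(n+1))$. By (5), the number of trajectories needed is logarithmic in $n$. For fixed $k$, the linear span of the class has dimension of order $n^k$.

**One ReLU unit.** Let $\gamma=0$, let $\pi$ be uniform on $[0,1]$, and let $f_a(x)=(x-a)_+$ for $a\in[0,1]$. Since $f_1=0$ and $\|f_a\|_1\le\sqrt{1-a}\,\|f_a\|$, condition (S) fails. The obstruction persists for the fixed start $W_0=0$, $R=1$. Indeed, for $a=1-1/(2N)$, the data from $f_a$ and from $0$ agree with probability at least $1/2$. Every scheme therefore has squared error of order at least $N^{-3}$ on one of them.

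**The exponent.** Take two states and $P(x,\cdot)=\mu=\pi$, where one state $y$ has mass $p\le H^{-2}$. The reward $1_y$ has value function $1_y+\gamma Hp$, whose span satisfies (S) with $\beta=H\sqrt p/2$. A trajectory visits $y$ with probability at most $Hp=4\beta^2/H$, and otherwise cannot distinguish $1_y$ from the zero reward. Hence the exponent $q$ in (5) is optimal in general, up to its logarithmic factor and a constant.

### Analytic classes

The preceding algorithm uses nets in $L^2(\pi)$. For the following classes they are unnecessary.

Let $\Theta\subset\mathbb R^p$ be compact. A class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is **analytic with envelope $b$** if all the maps $\theta\mapsto f_\theta(x)$ extend holomorphically to a common open set $U\supset\Theta$ of $\mathbb C^p$, measurably in $x$, with $|f_\theta(x)|\le b(x)$ on $U$. It is *bounded analytic* if $b$ is constant.

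A network of fixed architecture with real analytic activations (tanh, softplus, GELU, softmax), weights in a compact set and bounded inputs is bounded analytic. This holds because a real analytic function extends holomorphically to a neighborhood of any compact set.

Put $B(X)=1+\Psi(b+\gamma Pb,X)$. Given $M$ trajectories, choose measurably a pair $(\hat f,\hat a)\in\mathcal F\times\mathbb R$ that minimizes, to within $2^{-M}$,

$$\frac1M\sum_{i=1}^M1\{B(X^i)\le M^{1/4}\}\,\big(\mu(f)+\Psi(r-\mathcal Lf,X^i)-a\big)^2.\tag{6}$$

**Theorem 2.** *Consider any chain and any analytic class with envelope $b\in L^2(\pi)$. Then (D) and (S) hold. Moreover, for every $\varepsilon>0$ there are $M_0$, $A$ and $\rho<1$ such that, for all $M\ge M_0$ and all $r\in L^2(\pi)$,*

$$\mathbb E\,\mathcal V(V-\hat f)\le(1+\varepsilon)\inf_{f\in\mathcal F}\mathcal V(V-f)+A\rho^M.$$

*The constants depend on the chain, the class and $\varepsilon$, but not on $r$.*

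Spend a small fraction $\varepsilon$ of $N$ trajectories on (6) and the rest on (1). The resulting estimate is unbiased, and for large $N$ its variance is at most

$$\frac{1+O(\varepsilon)}N\inf_{f\in\mathcal F}\mathcal V(V-f)+O(\rho^{\varepsilon N}).$$

The threshold is thus essentially the variance obtained when the best control variate of the class is known in advance.

## Gradient estimation

Now let $P$ depend on a real parameter $\alpha$, differentiably in the operator norm on bounded functions. Assume that $\dot P(x,dy)=\ell(x,y)P(x,dy)$ with a bounded score $\ell$, and that $r$ is bounded. The gradient $Z=\partial_\alpha V$ solves $\mathcal LZ=\gamma\dot PV$. The likelihood ratio functional

$$\Phi(r,X)=\sum_{t<\tau}r(x_t)\sum_{u<t}\ell(x_u,x_{u+1})$$

has mean $\mu(Z)$.

### The algorithm

We use the representation of Munos (2005). For approximations $f$ of $V$ and $g$ of $Z$, put

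$$Y_{f,g}=\mu(g)+\Phi(r-\mathcal Lf,X)+\Psi(\gamma\dot Pf-\mathcal Lg,X).$$

This variable has mean $\mu(Z)$ and is constant when $(f,g)=(V,Z)$.

Let $\mathcal F$ be bounded analytic. Let $\mathcal F'$ be a nonempty, uniformly bounded set of scalar multiples of members of a bounded analytic class. Choose $(\hat f,\hat g)\in\mathcal F\times\mathcal F'$ as in (6), with the squared term $(Y_{f,g}-a)^2$ and with $B=\tau^2$.

**Theorem 3.** *Under these assumptions, for every $\varepsilon>0$ there are $M_0$, $A$ and $\rho<1$, independent of $r$, such that for $M\ge M_0$,*

$$\mathbb E\operatorname{Var}(Y_{\hat f,\hat g}\mid\hat f,\hat g)\le(1+\varepsilon)\inf_{\mathcal F\times\mathcal F'}\operatorname{Var}Y_{f,g}+A\rho^M,$$

*where the variance refers to a fresh trajectory.*

*Suppose in addition that the value functions for all parameters near $\alpha$ belong to $\mathcal F$. Fix $\Lambda>\|Z\|_\infty$, and let $\mathcal F'$ consist of the functions $a(f-f')$, with $a\in\mathbb R$ and $f,f'\in\mathcal F$, whose supremum norm is at most $\Lambda$. Then the infimum is zero.*

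In the second case one architecture serves for both the value function and the gradient. Its parameters need not depend smoothly on $\alpha$.

## Optimal control

Fix $\gamma$, and let $\mathcal T$ be a $\gamma$-contraction of the bounded measurable functions in the supremum norm, with fixed point $V^*$. Examples are the Bellman operators of Markov chains, of Markov decision processes and of zero-sum stochastic games.

A *query* at $x$ reveals the map $f\mapsto\mathcal Tf(x)$, that is, the one-step model at $x$. Let $\mathcal F$ be a nonempty class of bounded measurable functions, and let $d_\infty$ be the distance to it in the supremum norm.

**Theorem 4.**

*(a) The class $\mathcal F$ satisfies (D) in the supremum norm if and only if there are $C<\infty$, $\rho<1$ and an algorithm that, given $(W_0,R)$ and $N$ adaptive queries, achieves*

$$\mathbb E\|W_N-V^*\|_\infty^2\le C\big(\rho^NR^2+d_\infty(V^*)^2\big)$$

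*for all $N,W_0,R$ and all $\mathcal T$ with $\|V^*-W_0\|_\infty\le R$. The condition is already necessary for uncontrolled chains.*

*(b) Let $\mathcal F$ be bounded analytic. Let $\nu$ be a distribution under which the essential supremum of each $|f-f'|$, with $f,f'\in\mathcal F$, equals its supremum. Draw $x_1,\dots,x_N$ independently from $\nu$, and let $\hat f$ minimize $\max_i|f-\mathcal Tf|(x_i)$ over $\mathcal F$. There are $A$ and $\rho<1$, depending only on $(\mathcal F,\nu,\gamma)$, such that with probability at least $1-A\rho^N$, simultaneously for all $\mathcal T$,*

$$\|\hat f-V^*\|_\infty\le9H\,d_\infty(V^*).$$

In (a) the states are chosen, and no spread condition appears. The assumption on $\nu$ in (b) holds if the functions are continuous and $\nu$ has full support. Only $V^*$ has to be close to $\mathcal F$. The constants may be exponentially large, as one expects from the lower bounds for planning of Weisz et al. (2021).

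## Conclusion

With independent trajectories, geometric variance reduction in the sense of (3) is governed by conditions (D) and (S). Analytic classes with a square integrable envelope always satisfy them, and least squares attains the best threshold in the class up to a factor $1+\varepsilon$.

Two questions remain open. The constants for analytic classes come from compactness, and explicit bounds for particular architectures would be useful. We have also not bounded the cost of the nonconvex minimization (6).

## Proof of Theorem 1

Write $\Psi_h=\Psi(\mathcal Lh,X)$. Since $\gamma\pi P\le\pi$, Jensen's inequality gives $\|\gamma Ph\|\le\sqrt\gamma\|h\|$ and $\|\gamma Ph\|_1\le\|h\|_1$. Hence $\mathcal L$ is invertible on $L^2(\pi)$, and

$$\frac{\|h\|}{2H}\le\|\mathcal Lh\|\le2\|h\|,\qquad\|\mathcal Lh\|_1\le2\|h\|_1.\tag{7}$$

**Lemma 1.** *We have $\mathbb E\Psi_h=\mu(h)$, the bounds (2), and $\|h\|_1\le\mathbb E[(1+\tau/H)|\Psi_h|]$.*

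*Proof.* Continue the chain beyond $\tau$. Then

$$\Psi_h=h(x_0)+\sum_{t\ge0}\big(1_{\tau>t+1}h(x_{t+1})-1_{\tau>t}\gamma Ph(x_t)\big).$$

The summands are martingale differences for the filtration generated at time $t$ by $x_0,\dots,x_t$ and $\tau\wedge(t+1)$. This gives the mean and the identity $\mathbb E\Psi_h^2=H(\|h\|^2-\|\gamma Ph\|^2)$, hence (2).

Let $S_t=\sum_{u<t}\mathcal Lh(x_u)$. On $\{\tau>t\}$, the conditional expectation of $\Psi_h$ at time $t$ is $S_t+h(x_t)$. Therefore

$$\gamma^t\mathbb E|h(x_t)|\le\mathbb E[|\Psi_h|1_{\tau>t}]+\gamma^t\mathbb E|S_t|.$$

Multiply by $1-\gamma$ and sum over $t$. As $\Psi_h=S_\tau$, the two terms on the right become $\mathbb E[|\Psi_h|\tau/H]$ and $\gamma\mathbb E|\Psi_h|$. ∎

**Lemma 2.** *If $\|h\|_1\ge\beta\|h\|>0$, then $\mathbb P(|\Psi_h|>\beta\|h\|/4)\ge q$.*

*Proof.* Take $\|h\|=1$, call the event $E$, and put $w=1+\tau/H$, so that $\mathbb Ew=2$. Lemma 1 and the Cauchy–Schwarz inequality give

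$$\beta\le\beta/2+\sqrt{H\,\mathbb E[w^21_E]}.$$

Since $\mathbb P(w>2+t)\le e^{-t}$, a suitable $L=O(\log(2H/\beta))$ satisfies $\mathbb E[w^21_{w>L}]\le\beta^2/(8H)$. It follows that $L^2\mathbb P(E)\ge\beta^2/(8H)$. ∎

We take $c_0$ small enough that also $q\le\beta^2/H$.

### Sufficiency

Fix $\eta>d(V)$ and $f^*\in\mathcal F$ with $\|V-f^*\|\le\eta$. Call stage $n$ *regular* if $\eta\le\kappa s_n/2$. At such a stage, consider the event $|\Psi_{V-f}|>\beta s_n/8$ for a fixed $f\in\mathcal F$.

- If $\|V-f\|\le\kappa s_n$, its probability is at most $64H\kappa^2/\beta^2\le q/4$, by (2).
- If $\|f-f^*\|\ge s_n$, its probability is at least $3q/4$. To see this, write $\Psi_{V-f}=\Psi_{f^*-f}+\Psi_{V-f^*}$, and apply Lemma 2 to the first term and the preceding bound to the second.

By Chernoff's bounds, a function of the first kind passes, and one of the second kind fails, except with probability $e^{-qN/24}$.

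Call a regular stage *good* if these outcomes occur for all elements of $\mathcal N_n$ within $7s_n$ of $V$. This set is deterministic, and by (4) it has at most $(112/\kappa)^D$ elements.

Suppose that $\|W_{n-1}-V\|\le3s_n$, which is true for $n=1$, and that stage $n$ is good. All candidates lie within $7s_n$ of $V$. One of them lies within $\kappa s_n/2$ of $f^*$, and it passes. Any candidate that passes lies within $s_n$ of $f^*$. Hence $\|W_n-V\|\le s_n+\eta\le3s_{n+1}$.

Let $n$ be the first stage that is not good, with $n=N+1$ if there is none. Stage $k$ moves the approximation by at most $4s_k$, so $\|W_N-V\|\le11s_n$. If stage $n$ is not regular, then $s_n<2\eta/\kappa$. Consequently

$$\mathbb E\|W_N-V\|^2\le121\Big[(112/\kappa)^De^{-qN/24}\sum_{n\ge1}s_n^2+\frac{4\eta^2}{\kappa^2}+s_{N+1}^2\Big].$$

Letting $\eta\downarrow d(V)$ proves (5), and so 1 implies 2.

Statement 2 implies 3, because the chain with $\gamma=0$ and $\mu=\pi$ has occupation measure $\pi$. It also implies 4: use $N/2$ samples for the scheme and $N/2$ for (1), with $N$ large and even.

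### An identification property

Fix a chain and put $\mathcal G=\mathcal L\mathcal F$. Consider the following property.

> **(I)** There are $n$ and $\delta\in(0,1/16]$ such that the following holds for all $g_0\in\mathcal G$ and $s>0$. Let $\mathcal U$ be a finite set of simple functions, more than $s/4$ apart, each with $\|u\|\le s$ and $\operatorname{dist}(g_0+u,\mathcal G)\le2\delta s$. Then some rule identifies each $u\in\mathcal U$ with probability at least $3/4$ from $n$ trajectories with reward $g_0+u$.

**Statement 3 implies (I).** Run the scheme with $W_0=\mathcal L^{-1}g_0$ and $R=2Hs$. By (3) and (7),

$$\mathbb E\|\mathcal LW_n-g_0-u\|^2\le16CH^2(\rho^n+4\delta^2)s^2.$$

This is at most $s^2/256$ for large $n$ and small $\delta$. The error is then at most $s/8$ with probability at least $3/4$, which identifies $u$.

**Property (I) implies statement 1.** For $g\in\mathcal G$ within $s$ of $g_0$, round $g-g_0$ toward zero to a multiple of $\delta s$, and replace its very large values by zero. This gives a simple function $u_g$ with

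$$|u_g|\le|g-g_0|,\qquad\|u_g-(g-g_0)\|\le2\delta s.$$

Take $k$ such functions $g$, more than $s/2$ apart. Property (I) applies to the corresponding $u_g$. The data consist of the trajectories, whose law does not depend on $g$, and of the integers $z_i=u_g(x_i)/(\delta s)$ at the $K$ visits.

Put $L=\lceil4nH(1+1/\delta)\rceil$. By Markov's inequality, $K+\sum_i|z_i|\le L$ with probability at least $3/4$. So, for each $g$, this bound holds and $u_g$ is identified with probability at least $1/2$. For fixed trajectories and a fixed random seed, at most $2^K\binom LK\le3^L$ integer vectors satisfy the bound, and each produces one answer. Hence $k\le2\cdot3^L$. Thus $\mathcal G$ is doubling, and by (7) so is $\mathcal F$.

Next let $s=\|g-g_0\|>0$ and $\mathcal U=\{0,u_g\}$. On common trajectories, the two sets of data must differ with probability at least $1/2$. Therefore

$$\frac12\le nH\,\pi(|g-g_0|\ge\delta s)\le\frac{nH\|g-g_0\|_1}{\delta s}.$$

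This is (S) for $\mathcal G$, and (7) transfers it to $\mathcal F$.

### Unbiased estimators

It remains to show that 4 implies (I) for $\gamma=0$. Fix a finite partition of $\mathcal X$, ignoring null cells. A *step function* is one that is constant on its cells.

**Lemma 3.** *Let $T$ use $N$ samples. Suppose that it is unbiased, with variance at most $bR^2$, whenever $\|V-W\|\le R$. Then there is a rule that uses $2N$ samples and returns a step function $\hat u$ with the following property. If $V=W+u$ for a step function $u$ with $\|u\|\le R$, then*

$$\|\mathbb E\hat u-u\|^2\le N\operatorname{Var}_VT,\qquad\mathbb E\|\hat u\|^2\le8(b+1)N^2R^2.$$

The point is that neither bound depends on the partition.

*Proof.* Averaging over the random seed and over permutations, we may assume that $T$ is a symmetric function of the data. Write $T(u)$ for its value when the integrand is $W+u$, and put $J=\pi(W+u)$.

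For a cell $A$, let $u_A$ be the value of $u$ on $A$, let $u^A=u1_{A^c}$, and let $n_A$ be the number of sample points in $A$. Put $I_A=1\{n_A>0\}$. Let $\mathbb E_A$ denote expectation given that the first point lies in $A$. For symmetric $F$,

$$N\pi(A)\,\mathbb E_A[F/n_A]=\mathbb E[FI_A].\tag{8}$$

The rule computes $T'=T(u)$ from one batch of $N$ samples. For each cell $A$, it replaces the first point of a second batch by a simulated draw from $\pi(\cdot\mid A)$, and sets

$$\hat u_A=N\,\frac{T'-T(u^A)}{n_A}$$

on the modified batch. This can be computed, because $W+u^A$ equals the known function $W$ on $A$ and equals $V$ elsewhere.

*Bias.* The variables $T(u)$ and $T(u^A)$ agree when $I_A=0$. Unbiasedness therefore gives $\pi(A)u_A=\mathbb E[(T(u)-T(u^A))I_A]$. By (8), the bias $e=\mathbb E\hat u-u$ satisfies

$$\pi(A)e_A=-\operatorname{Cov}(T(u),I_A).$$

Deleting the sample point $x_i$ changes $F=\sum_Ae_AI_A$ by at most $|e(x_i)|$. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on $x_i$ (Boucheron et al., 2013, Theorem 3.1). Hence $\operatorname{Var}F\le N\|e\|^2$, and

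$$\|e\|^2=-\operatorname{Cov}(T(u),F)\le\sqrt{N\operatorname{Var}T(u)}\;\|e\|.$$

*Second moment.* Put $\Sigma=\sum_A\mathbb E[(T(u^A)-J)^2I_A]$. By (8) and $n_A\ge1$,

$$\mathbb E\|\hat u\|^2\le2N^2bR^2+2N\Sigma.$$

Form $\tilde u$ by erasing $u$ on each cell independently with probability $1/N$. Both $\tilde u$ and $u-\tilde u$ have norm at most $R$, so $\mathbb E(T(\tilde u)-J)^2\le(b+1)R^2$. The sample meets at most $N$ cells. Each of them is the only erased one among these with probability at least $1/(3N)$, and in that case $T(\tilde u)=T(u^A)$. Thus $\Sigma\le3N(b+1)R^2$. ∎

Now assume statement 4. Choose $\sqrt\lambda<\lambda_1<\lambda_2<1$, then $j$ with $\lambda_2^j\le1/8$, and then $\delta>0$ with

$$2\delta\le\lambda_2^j,\qquad\lambda+C(2\delta/\lambda_2^j)^2\le\lambda_1^2.$$

Given $g_0,s,\mathcal U$ as in (I), take a partition for which all $u\in\mathcal U$ are step functions, and start from $W=g_0$.

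Suppose that at step $i<j$ the function $V-W$ is a step function of norm at most $R=\lambda_2^is$. Since $d(V)\le2\delta s\le R$, every function within $R$ of $W$ is within $3R$ of $\mathcal F$. Lemma 3 therefore applies with $b=1+9C$, and the bias has norm at most $\lambda_1R$.

Average $k$ independent copies of $\hat u$, round the result finely to rational values, and add it to $W$. The rounding ensures that only countably many estimators are used. By Chebyshev's inequality, the new error is at most $\lambda_2R$ except with probability $1/(4j)$, for some $k$ depending only on $N,C,\lambda_1,\lambda_2,j$.

After $j$ steps, the error is at most $s/8$ with probability at least $3/4$. This proves (I) with $n=2jkN$ and completes the proof. ∎

## Proof of Theorem 2

We use two classical facts (Gunning and Rossi, 1965, Chapter II).

- The ring of germs of holomorphic functions at a point $z_0\in\mathbb C^k$ is Noetherian.
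- *Cartan's division theorem with bounds.* Let $g_1,\dots,g_m$ be holomorphic on an open set $U\ni z_0$. There are a neighborhood $\Delta$ of $z_0$ and a constant $K_0$ with the following property. Every bounded holomorphic $g$ on $U$ whose germ at $z_0$ lies in the ideal $(g_1,\dots,g_m)$ equals $\sum_ju_jg_j$ on $\Delta$, with $u_j$ holomorphic and $\sup_\Delta|u_j|\le K_0\sup_U|g|$.

**Lemma 4.** *Let $\Gamma$ be a compact subset of an open set $U\subset\mathbb C^k$, and let $G_z(\omega)$ be holomorphic in $z\in U$ for each $\omega$ in a set $\Omega$.*

*(a) If $G$ is bounded, the functions $G_z/\|G_z\|_\infty$, for $z\in\Gamma$ with $G_z\ne0$, form a totally bounded set in the supremum norm.*

*(b) Let $\Omega$ be a probability space and let each $G_z$ be measurable. Suppose that $G/B$ is bounded, where $B\ge1$ is square integrable. After removal of a null set, each $G_z$ with $z\in\Gamma$ is either zero or of positive $L^2$ norm, and the functions $G_z/\|G_z\|_2$ form a totally bounded set in the norm $\|\cdot/B\|_\infty$.*

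*Proof.* (a) By compactness it suffices to work near a point $z_0$. If all the germs of $z\mapsto G_z(\omega)$ vanish, then $G=0$ on a ball around $z_0$. Otherwise finitely many of them, $g_j(z)=G_z(\omega_j)$, generate the ideal that they all generate. Division gives

$$G_z(\omega)=\sum_jg_j(z)\,u_j(z,\omega),\qquad z\in\Delta,$$

with $u_j$ bounded uniformly in $z$ and $\omega$. By Cauchy's estimates, $z\mapsto u_j(z,\cdot)$ is Lipschitz in the supremum norm on a smaller closed ball. Since $|g_j(z)|\le\|G_z\|_\infty$, the normalized function has the form $\sum_ja_ju_j(z,\cdot)$ with $|a_j|\le1$. Such functions form a continuous image of a compact set.

(b) Remove a null set so that the supremum and the essential supremum of $|G_z|/B$ agree for a countable dense set of $z\in\Gamma$. By equicontinuity they agree for all $z\in\Gamma$. Apply (a) to $G/B$. The closure of the normalized functions is compact, and each element $k$ of it has $\operatorname{ess\,sup}|k|=1$. The continuous function $k\mapsto\|kB\|_2$ is therefore bounded away from zero on this closure. Renormalizing by it preserves compactness. ∎

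Apply (b) on $(\mathcal X,\pi)$ to $G_{(\theta,\theta')}=f_\theta-f_{\theta'}$ and $B=1+b$. The normalized differences of $\mathcal F$ lie in a compact subset $\mathcal K$ of the unit sphere of $L^2(\pi)$. The norm $\|\cdot\|_1$ has a positive minimum on $\mathcal K$, which gives (S). After translation and scaling, every ball of $\mathcal F$ lies in the fixed compact set $[0,1]\mathcal K$, which gives (D).

The variance bound follows from a general statement about control variates.

**Lemma 5.** *Let $G$ and $B$ be as in Lemma 4(b). Let $\mathcal Q$ be a set of centered real random variables, all bounded in absolute value by a fixed multiple of $B$. Suppose that each difference of two of them is a real multiple of some $G_z$ with $z\in\Gamma$.*

*Let $\hat{\mathbb E}$ denote the average over $M$ independent samples, and put $w=1\{B\le M^{1/4}\}$. For $Y\in L^2$, let $(\hat Q,\hat a)$ be a measurable choice minimizing $\hat{\mathbb E}[w(Y-Q-a)^2]$ to within $2^{-M}$. Then for every $\varepsilon>0$ there are $M_0,A$ and $\rho<1$, independent of $Y$, such that for $M\ge M_0$,*

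$$\mathbb E\operatorname{Var}(Y-\hat Q\mid\hat Q)\le(1+\varepsilon)\inf_{Q\in\mathcal Q}\operatorname{Var}(Y-Q)+A\rho^M.$$

*Proof.* Fix any $Q^*\in\mathcal Q$, and put $\xi=Y-Q^*-\mathbb EY$ and $\sigma=\|\xi\|_2$. Write

$$\hat Q+\hat a-Q^*-\mathbb EY=tk,\qquad t\ge0,\quad\|k\|_2=1.$$

Differences of $\mathcal Q$ are orthogonal to the constants. By Lemma 4(b), $k$ therefore belongs to a fixed set $\mathcal K$ of unit vectors that is totally bounded for $\|\cdot/B\|_\infty$. In particular $|k|\le K_1B$ on $\mathcal K$, for a constant $K_1$.

The conditional variance is at most $\sigma^2+t^2-2t\langle\xi,k\rangle$, and near-optimality gives

$$t^2\,\hat{\mathbb E}[wk^2]\le2t\,\hat{\mathbb E}[w\xi k]+2^{-M}.\tag{9}$$

Fix $\delta\in(0,1/4]$ and put $\delta'=\delta/(8\|B\|_2)$. Choose $k_1,\dots,k_m\in\mathcal K$ such that each $k\in\mathcal K$ satisfies $|k-k_j|\le\delta'B$ for some $j$.

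*The quadratic term.* We have $k^2\ge(|k_j|-\delta'B)_+^2$, and the right side has mean at least $1-\delta/4$. Multiplied by $1\{B\le L\}$ for a large fixed $L$, it is bounded and has mean at least $1-\delta/2$. By Hoeffding's inequality, the event

$$E=\Big\{\inf_{k\in\mathcal K}\hat{\mathbb E}[wk^2]\ge1-\delta\Big\}$$

has probability at least $1-me^{-c_1M}$ for $M\ge L^4$, with $c_1>0$ independent of $Y$.

*The linear term.* Let $\zeta=\sup_{k\in\mathcal K}|\hat{\mathbb E}[w\xi k]-\langle\xi,k\rangle|$. Then

$$\zeta\le\max_j|(\hat{\mathbb E}-\mathbb E)[w\xi k_j]|+K_1\mathbb E[(1-w)|\xi|B]+\delta'\big(\hat{\mathbb E}[w|\xi|B]+\mathbb E[|\xi|B]\big).$$

Using $wB\le M^{1/4}$, we obtain

$$\|\zeta\|_2\le\sigma\Big((\sqrt m\,K_1+\delta')M^{-1/4}+K_1\|(1-w)B\|_2+2\delta'\|B\|_2\Big).$$

Thus $\|\zeta\|_2\le\delta\sigma$ once $M$ exceeds a bound that is independent of $\xi$.

*The excess variance.* There are three cases.

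- Suppose that $E$ holds and $\delta t^2\ge2^{-M}$. Then (9) gives $(1-2\delta)t\le2(\langle\xi,k\rangle+\zeta)$, so $t\le4(\sigma+\zeta)$. The excess over $\sigma^2$ is at most
$$2\delta t^2+2t\zeta\le32\delta(\sigma+\zeta)^2+8\zeta(\sigma+\zeta),$$
whose mean is at most $144\delta\sigma^2$.
- If $\delta t^2<2^{-M}$, the excess is at most $2t\sigma+t^2\le\delta\sigma^2+2^{1-M}/\delta^2$.
- Outside $E$, the variance is at most $2\sigma^2+2\sup_{\mathcal Q}\|Q-Q^*\|_2^2$, and the last term is bounded independently of $Y$ and $Q^*$.

Add the three contributions, choose $\delta$ small and $M_0$ large, and take the infimum over $Q^*$. ∎

For Theorem 2, take $Y=\Psi(r,X)$ and $Q_\theta=\Psi(\mathcal Lf_\theta,X)-\mu(f_\theta)$. The variable $B$ in (6) is square integrable, by (2) and (7). On $\{B<\infty\}$, dominated convergence shows that $Q_\theta$ is holomorphic in $\theta\in U$, and $|Q_\theta|\le(1+\mu(b))B$. Lemma 5 applies with $G_{(\theta,\theta')}=Q_\theta-Q_{\theta'}$, and $\operatorname{Var}(Y-Q_\theta)=\mathcal V(V-f_\theta)$. ∎

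## Proof of Theorem 3

Expanding the sums gives $\mathbb E\Phi(h,X)=\mu(\mathcal L^{-1}\gamma\dot P\mathcal L^{-1}h)$ for bounded $h$. Hence the variables

$$Q^1(f)=\Phi(\mathcal Lf,X)-\Psi(\gamma\dot Pf,X),\qquad Q^2(g)=\Psi(\mathcal Lg,X)-\mu(g)$$

are centered. They are linear in their arguments, and are bounded by a constant times $\tau^2$ times the supremum norm of the argument. Moreover $Y_{f,g}=\Phi(r,X)-Q^1(f)-Q^2(g)$.

A difference of two such control variates is a real multiple of

$$a_0Q^1(f_1-f_2)+a_1Q^2(g_1)+a_2Q^2(g_2),\qquad(a_0,a_1,a_2)\in[-1,1]^3,$$

where the $f_i$ and $g_i$ range over bounded analytic classes. This expression is holomorphic in all its parameters near a compact set, and is bounded there by a multiple of $\tau^2$. Lemma 5 with $B=\tau^2$ proves the first claim.

For the second claim, $g_t=(V_{\alpha+t}-V_\alpha)/t$ converges uniformly to $Z$, so it belongs to $\mathcal F'$ for small $t\neq0$. Then $\operatorname{Var}Y_{V,g_t}=\mathcal V(Z-g_t)\to0$. ∎

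## Proof of Theorem 4

We start with a sampled form of the Bellman residual bound (Williams and Baird, 1993). Let $\mathcal E\subset\mathcal F$, and let $\mathcal S$ be a finite set of states such that

$$\max_{\mathcal S}|f-f'|\ge\tfrac{1+\gamma}2\|f-f'\|_\infty\qquad\text{for all }f,f'\in\mathcal E.\tag{10}$$

Let $\hat f$ minimize $\max_{\mathcal S}|f-\mathcal Tf|$ over $\mathcal E$. Take $f\in\mathcal E$ and put $e=\|f-V^*\|_\infty$, so that $\|f-\mathcal Tf\|_\infty\le2e$. On $\mathcal S$ we then have $|\hat f-f|\le4e+\gamma\|\hat f-f\|_\infty$. By (10), $\|\hat f-f\|_\infty\le8He$, and hence

$$\|\hat f-V^*\|_\infty\le9H\inf_{f\in\mathcal E}\|f-V^*\|_\infty.\tag{11}$$

**Part (a), sufficiency.** Put $s_n=2^{-n}R$. At stage $n$, consider the members of $\mathcal F$ within $3s_n$ of $W_{n-1}$. If there are none, keep $W_{n-1}$. Otherwise let $\mathcal E$ be a maximal subset of them whose points are more than $s_n/(18H)$ apart. By (4), $|\mathcal E|\le(432H)^D$. One state for each pair ensures (10), so at most $(432H)^{2D}$ queries determine $W_n=\hat f$.

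While $d_\infty(V^*)<s_n/(18H)$, induction and (11) give $\|W_n-V^*\|_\infty\le s_n$. If this inequality on $d_\infty$ first fails at stage $n$, all later errors are at most

$$2s_n+\sum_{k\ge n}3s_k=8s_n\le144H\,d_\infty(V^*).$$

The number of queries per stage is bounded, so the claim follows.

**Part (a), necessity.** Take the chain that never moves, with reward $(1-\gamma)V$. A query at $x$ reveals only $V(x)$.

Consider $k$ members of $\mathcal F$ within $s$ of $f_0\in\mathcal F$ and more than $s/2$ apart. Round their differences from $f_0$ toward zero to multiples of $\delta s$. For small $\delta$ and large $n$, depending only on $C$ and $\rho$, the algorithm started from $(f_0,s)$ identifies each rounded function from $n$ queries with probability at least $3/4$. Each query has at most $2/\delta+1$ possible answers. Therefore $k\le\frac43(2/\delta+1)^n$, and $\mathcal F$ is doubling.

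**Part (b).** Put $\delta=(1-\gamma)/4$. By Lemma 4(a), there are normalized differences $k_1,\dots,k_m$ such that every normalized difference of $\mathcal F$ is within $\delta$ of one of them in the supremum norm. Each set $\{|k_j|>1-\delta\}$ has positive $\nu$-measure, so the sample meets all of them except with probability at most $m\rho^N$, for some $\rho<1$. On that event, (10) holds with $\mathcal E=\mathcal F$. The minimizer exists by compactness of $\Theta$, and (11) gives the result for every $\mathcal T$. ∎

## References

Belomestny, D., Iosipoi, L., Paris, Q., and Zhivotovskiy, N. (2022). Empirical variance minimization with applications in variance reduction and optimal control. *Bernoulli*, 28(2).

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

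Bourrier, A., Davies, M., Peleg, T., Pérez, P., and Gribonval, R. (2014). Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Transactions on Information Theory*, 60(12).

Eigel, M., Schneider, R., and Trunschke, P. (2022). Convergence bounds for empirical nonlinear least-squares. *ESAIM: Mathematical Modelling and Numerical Analysis*, 56(1).

Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis*, 146.

Gobet, E. and Maire, S. (2005). Sequential control variates for functionals of Markov processes. *SIAM Journal on Numerical Analysis*, 43(3).

Gunning, R. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 39.

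Halton, J. H. (1994). Sequential Monte Carlo techniques for the solution of linear systems. *Journal of Scientific Computing*, 9.

Henderson, S. and Simon, B. (2004). Adaptive simulation using perfect control variates. *Journal of Applied Probability*, 41(3).

Kim, S. and Henderson, S. (2007). Adaptive control variates for finite-horizon simulation. *Mathematics of Operations Research*, 32(3).

Kollman, C., Baggerly, K., Cox, D., and Picard, R. (1999). Adaptive importance sampling on discrete Markov chains. *Annals of Applied Probability*, 9(2).

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62(3).

Munos, R. (2005). Geometric variance reduction in Markov chains. Application to value function and gradient estimation. *Proceedings of AAAI*. Extended version in *Journal of Machine Learning Research*, 7 (2006).

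O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Weisz, G., Amortila, P., and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Algorithmic Learning Theory*.

Williams, R. and Baird, L. (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University.
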